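# Mean field structure of the slow modes of the trap model on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation modes of Bouchaud's trap model are known explicitly when all traps are connected to each other. We prove that in the glass phase, $0<T<1$, this structure persists on many other networks, at the level of individual eigenvalues and eigenvectors. We consider networks with $N$ nodes, mixing time $\Theta$, bounded Green function and minimal degree comparable to the mean degree, and modes of typical rank $k$ with $1\ll k\ll N/(\Theta\ln N)$. Around a randomly chosen rate, the relaxation rates converge to a marked Šeba process with parameter $\pi\cot\pi T$. Each eigenvector is shared among traps, with weights that decay as the inverse square of a mismatch in escape rate. The result covers sparse expanders, tori of dimension at least three, and random hopping in the random energy model on its exponential aging time scales. On random regular graphs the range has the optimal order: the mean inverse participation ratio tends to an explicit constant in $(0,1)$ for $1\ll k\ll N/\ln^2N$, and to zero for $CN/\ln^2N\le k\ll N$.

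## 1 Introduction

A glass relaxes slowly because its energy landscape contains many deep minima. Bouchaud's trap model [1] keeps only this feature. The system is a walker on a network of minima, and it leaves a minimum of depth $E$ after a time of order $\tau=\exp(E/T)$. For exponentially distributed depths the mean of $\tau$ is infinite when $T<1$, and the dynamics ages. The original model is fully connected, so its relevance to real landscapes rests on the belief that the network is forgotten at long times.

In the time domain this belief has often been confirmed. Examples are the arcsine law for aging [2] and the convergence to K-processes on the equilibration scale [3]. Such results do not resolve an individual mode once many slower modes are present. On the complete graph a full spectral description was given by Bovier and Faggionato [4]. There the nonzero relaxation rates are the zeros of $z\mapsto\sum_x(\tau_x^{-1}-z)^{-1}$, and the eigenvector entries decay as a power of $\tau_x^{-1}-z$.

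Margiotta, Kühn and Sollich [5, 6] studied the spectrum on sparse networks with the cavity method. They found a mean field tail in the density of states, and numerical evidence for a band of localised slow modes ending at a mobility edge. They left open what these modes look like. Each might be confined to one small region of the network. Alternatively, as in mean field, each might occupy traps of similar depth wherever these lie. Their formulas also gave the value one for the inverse participation ratio (IPR), which they noted is implausible.

Rigorous work on related operators has concentrated on the Anderson model. On trees there are delocalisation results [7, 8] and a mobility edge at large degree [9], which has been transferred to random regular graphs [10]. These concern fixed energies, whereas the rates studied here vanish as $N\to\infty$. In localised phases of the Anderson model the usual level statistics is Poisson [11]. The Šeba process [12, 13] is a different limit, for which level repulsion is derived in [13]. The work closest to ours is that of Aizenman, Shamis and Warzel [14], who obtained this process for a random Schrödinger operator on the complete graph. There the kinetic term has rank one.

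In this work we determine the slow modes for $T<1$ on networks where the kinetic term has rank $N-1$. Under the assumptions of section 2, the modes of rank $1\ll k\ll N/(\Theta\ln N)$ have the mean field form, with the network entering only through the distribution of its diagonal Green function. The reason is conservation of probability: the zero mode of the Laplacian acts as a rank one coupling between traps that are otherwise independent. On random regular graphs we also prove that this picture breaks down at rank of order $N/\ln^2N$. The localised slow modes therefore exist, and the second alternative above is the correct one, but their mobility edge moves to zero as $(\ln N)^{-2/T}$.

The proofs use fractional moments [15], spectral averaging [16], Mecke's characterisation of the Poisson process [17], and scaling limits of Herglotz functions [14, 18]. The mechanism behind the breakdown is the resonant delocalisation of Aizenman and Warzel [7], of which we need a quantitative version on finite graphs.

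Section 2 defines the model and section 3 states the results. Section 4 treats general networks and section 5 random regular graphs. Section 6 lists open questions. Two technical estimates are proved in the appendices.

## 2 Problem set-up

Take a connected simple graph on $N$ nodes, with adjacency matrix $\mathbf A$ and mean degree $c$. Put $d_x=\deg(x)/c$, so that $\sum_xd_x=N$, and let $L=\mathrm{diag}(d)-\mathbf A/c$. The walker jumps from $x$ to each neighbour at rate $1/(c\tau_x)$. The **master operator** is $-L\tau^{-1}$, and its symmetrised form is $-\tau^{-1/2}L\tau^{-1/2}$. We write $0=r_0<r_1\le\dots\le r_{N-1}$ for the relaxation rates and $v_\alpha$ for the normalised symmetrised eigenvectors. The IPR is $I_2(v)=\sum_xv(x)^4$.

We look at the spectrum near a reference rate $r=r(N)$. Set
$$V=r\tau,\qquad H=V^{-1/2}LV^{-1/2},\qquad\lambda_\alpha=r_\alpha/r,$$
so that the $\lambda_\alpha$ are the eigenvalues of $H$. The **mean IPR** is
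$$\bar I_2(r)=\frac{\mathbb E\sum_{\alpha:\,1\le\lambda_\alpha\le2}I_2(v_\alpha)}{\mathbb E\,\#\{\alpha:1\le\lambda_\alpha\le2\}},$$
where the average is over the $\tau_x$ on the given graph.

Let $Q=\mathrm{diag}(d)^{-1}L$ and $P_t=\exp(-tQ)$. This is the simple random walk, with stationary law $d/N$. Its **mixing time** $\Theta$ is the least $t\ge1$ at which every $P_t(x,\cdot)$ is within total variation distance $1/4$ of $d/N$. Define the **Green function** $g$ by
$$\tilde L=L+\frac{dd^{\top}}{\Theta N},\qquad g=\tilde L^{-1},\qquad g_x:=g_{xx}=\frac1{d_x}\int_0^\infty\Big(P_t(x,x)-\frac{d_x}N\Big)dt+\frac\Theta N .$$

We fix $T\in(0,1)$ and $\kappa>0$, and make three assumptions as $N\to\infty$.

1. **Network.** For all $x$ we have $d_x\ge\kappa$ and $g_x\le1/\kappa$. The empirical law of the $g_x$ converges weakly to a law $\nu$.
2. **Depths.** The variables $1/V_x$ are independent, with common density $pTu^{T-1}\chi_N(u)$ on $(0,\infty)$. Here $p=p(N)$, $0\le\chi_N\le1$, and $\chi_N\to1$ locally uniformly on $(0,\infty)$.
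3. **Scale.** We have $Np\to\infty$ and $\varepsilon:=p\,\Theta\ln N\to0$.

Since $\tilde L_{xx}\le2d_x$, we have $g_x\ge1/(2d_x)$. Hence $N^{-1}\sum_xg_x^{-1}\le2$ and $\int g^{-1}\nu(dg)\le2$. Put
$$A=\int g^T\nu(dg),\qquad k=ANp .$$
The number of modes with rates in $[r,2r]$ will be of order $k$, and we refer to $k$ as their typical rank.

For exponential depths, $\mathbb P(\tau>t)=t^{-T}$ for $t\ge1$. Assumption 2 then holds with $p=r^T$ and $\chi_N(u)=1_{u\le1/r}$, provided $r\to0$. Standard spectral gap and mixing estimates [19, 20] give the following examples.

| Network | $\Theta$ | $\nu$ | Range of $k$ |
|---|---|---|---|
| complete graph | $O(1)$ | point mass | $1\ll k\ll N/\ln N$ |
| random $c$-regular graph, $c\ge3$ | $O(\ln N)$ | point mass at $\frac{c-1}{c-2}$ | $1\ll k\ll N/\ln^2N$ |
| bounded mean degree, spectral gap bounded below | $O(\ln N)$ | exists along subsequences | $1\ll k\ll N/\ln^2N$ |
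| torus of dimension $D\ge3$ | $O(N^{2/D})$ | point mass | $1\ll k\ll N^{1-2/D}/\ln N$ |

The assumptions also cover the **random energy model**. Here the graph is the hypercube $\{0,1\}^n$, for which $\Theta=O(n\ln n)$ and $g_x\to1$. The lifetimes are $\tau_x=\exp(\beta\sqrt n\,Z_x)$ with independent standard Gaussians $Z_x$. Take $r=\exp(-\gamma n)$ with $0<\gamma<\min(\beta^2,\beta\sqrt{2\ln2})$. Then assumptions 2 and 3 hold with
$$T=\frac\gamma{\beta^2},\qquad p=\frac{\exp(-\gamma^2n/2\beta^2)}{T\beta\sqrt{2\pi n}},\qquad\chi_N(u)=\exp\Big(-\frac{\ln^2u}{2\beta^2n}\Big).$$
This $T$ is the exponent of the arcsine aging law on the time scale $1/r$ [2].

Throughout, "w.h.p." means with probability tending to one. Constants $C$, and those implicit in $\asymp$ and $\gtrsim$, do not depend on $N$.

## 3 Limiting process and main results

### 3.1 The mean field process

Let $\dots<\xi_0<0<\xi_1<\dots$ be a Poisson process of unit intensity. Attach independent marks $m_j$, each distributed as $1/g$ with $g$ drawn from $g^T\nu(dg)/A$. Write $\bar m=\mathbb Em_j$, and note that $\mathbb Em_j^{1+T}<\infty$. Define
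$$\Psi(\zeta)=\lim_{R\to\infty}\sum_{|\xi_j|\le R}\frac{m_j}{\xi_j-\zeta}-\pi\bar m\cot\pi T .$$
The von Bahr–Esseen inequality states that $\mathbb E|\sum X_i|^{1+T}\le2\sum\mathbb E|X_i|^{1+T}$ for independent centred variables. It shows that the compensated sums form an $L^{1+T}$-bounded martingale, so the limit exists. It also gives
$$\mathbb E|\Psi(\mathrm iy)-w_0|^{1+T}\le Cy^{-T},\qquad w_0:=\pi\bar m(\mathrm i-\cot\pi T).\tag{1}$$
The function $\Psi$ is stationary under real shifts and has one zero between consecutive poles. Label the zeros $\dots<\zeta_0<0<\zeta_1<\dots$ and put
$$w_{ij}=\frac{m_j}{(\xi_j-\zeta_i)^2\,\Psi'(\zeta_i)},\qquad\text{so that}\quad\sum_jw_{ij}=1 .$$
When $\nu$ is a point mass the marks cancel, and $(\zeta_i)$ is the Šeba process as defined in [14].

### 3.2 General networks

Draw $\lambda_*\in[1,2]$, independently of everything else, with density proportional to $\lambda^{T-1}$. Let $\Delta=(kT\lambda_*^{T-1})^{-1}$. Relabel the modes so that the increasing sequence $\zeta_i^N=(\lambda_i-\lambda_*)/\Delta$ satisfies $\zeta_0^N\le0<\zeta_1^N$.

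**Theorem 1.** *Under assumptions 1–3 the following hold.*

*(a) There are random nodes $x_j$, $j\in\mathbb Z$, any fixed two of which are w.h.p. distinct, such that*
$$\big(\zeta_i^N,\ 1/g_{x_j},\ v_i(x_j)^2\big)_{i,j}\longrightarrow\big(\zeta_i,\ m_j,\ w_{ij}\big)_{i,j}$$
*in finite-dimensional distributions. If the degrees are bounded, the graph distance between $x_i$ and $x_j$ diverges in probability for $i\ne j$.*

*(b) The expected number of rates in $[r,2r]$ is $(2^T-1+o(1))k$, and*
$$\bar I_2(r)\longrightarrow\mathbb E\,\frac{\Psi(0)^2}{\Psi(0)^2+m\Psi'(0)}\in(0,1),\tag{2}$$
*where $m$ is a further independent mark.*

Since the $w_{ij}$ sum to one, part (a) accounts for all the mass of the eigenvectors. If $\nu$ is a point mass, the limit is the same as on the complete graph, and (2) becomes
$$I(T)=\mathbb E\,\frac{X^2}{X^2+\sum_j\xi_j^{-2}},\qquad X=\mathrm{p.v.}\sum_j\xi_j^{-1}-\pi\cot\pi T .$$

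### 3.3 Random regular graphs

**Theorem 2.** *Fix $c\ge3$ and $T\in(0,1)$. Take a uniformly random connected simple $c$-regular graph with exponential depths, and let $r\to0$ with $Nr^T\to\infty$. There is a constant $C_0=C_0(c,T)$ such that, in probability over the graph:*

*(a) if $r^T\ln^2N\to0$, then $\bar I_2(r)\to I(T)$;*

*(b) if $r^T\ln^2N\ge C_0$, then $\bar I_2(r)\to0$.*

*In both cases the expected number of rates in $[r,2r]$ is asymptotic to $(2^T-1)\big(\frac{c-1}{c-2}\big)^TNr^T$.*

Part (a) is a case of Theorem 1. Part (b) shows that the condition $p\,\Theta\ln N\to0$ has the right order, including its logarithm.

## 4 General networks

This section proves Theorem 1.

### 4.1 Removing the ground state

Let $\tilde H=V^{-1/2}\tilde LV^{-1/2}$, with eigenvalues $\rho_j>0$ and orthonormal eigenvectors $\phi_j$. It is a positive rank one perturbation of $H$, so the two spectra interlace. Define the secular function
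$$F(z)=\big(\mathbf 1,(V^{-1}-zg)^{-1}\mathbf 1\big)=\sum_j\frac{m_j^N}{\rho_j-z},\qquad m_j^N=\rho_j(\sqrt V,\phi_j)^2 .$$

Suppose that $F(\lambda)=0$ and that $\lambda>0$ is not one of the $\rho_j$. Then $v=(1-\lambda\tilde H^{-1})^{-1}\sqrt V$ is orthogonal to $\sqrt V$. Since $\tilde L\mathbf 1=d/\Theta$, the vector $Hv-\lambda v$ is a multiple of $V^{-1/2}d$. Pairing it with $\sqrt V$ shows that the multiple is zero. Thus $v$ is an eigenvector of $H$, and after normalisation
$$(v,\phi_j)^2=\frac{\rho_j}{\lambda}\,\frac{m_j^N}{(\rho_j-\lambda)^2F'(\lambda)} .\tag{3}$$
By interlacing, these zeros give all eigenvalues of $H$ in any stretch of the spectrum where the $\rho_j$ are distinct and the $m_j^N$ are positive.

It therefore suffices to show three things. Each $\phi_j$ sits on a single trap, the $\rho_j$ are locally Poisson, and $F$ is locally $\Psi$.

### 4.2 The cavity estimate

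Let $V^x$ be $V$ with its entry at $x$ set to zero. For real $\lambda$ put
$$f^x=(\tilde L-\lambda V^x)^{-1}\delta_x,\qquad q^x=\lambda V^xf^x,\qquad\sigma_x=f^x(x).$$
These exist almost surely, do not depend on $V_x$, and satisfy $f^x=g(\delta_x+q^x)$. Positive definiteness gives $|g_{xy}|\le1/\kappa$, and Lemma 7 in appendix A gives $\sum_yd_y|g_{xy}|\le24\Theta$. Hence
$$\|f^x-g\delta_x\|_\infty\le\|q^x\|_1/\kappa,\qquad\|f^x\|_1\le C\Theta(1+\|q^x\|_1).\tag{4}$$

**Proposition 3.** *Let $t=(1+T)/2$. Uniformly in $x$ and $\lambda\in[\frac12,3]$, we have $\mathbb E\|q^x\|_1^t\le C\varepsilon^t$. For each fixed $\lambda<0$, we have $\mathbb E\|q^x\|_1\le C\varepsilon$ uniformly in $x$.*

The proof is in appendix A.

### 4.3 Localisation of the auxiliary modes

Fix $V^x$. For all but finitely many $\lambda>0$, the number $\lambda$ is an eigenvalue of $\tilde H$ exactly when $V_x=1/(\lambda\sigma_x)$. The eigenvector is then proportional to $V^{1/2}f^x$. When $\sigma_x>0$, write $V^{x,\lambda}$ for this tuned configuration.

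First order perturbation theory gives $\partial\ln\rho_j/\partial\ln V_x=-\phi_j(x)^2$. Changing variables from $V_x$ to $\lambda$, we find for every $\Phi\ge0$ that
$$\mathbb E\sum_j\phi_j(x)^2\Phi(\rho_j,V)=pT\int\lambda^{T-1}\,\mathbb E\big[1_{\sigma_x>0}\,\sigma_x^T\,\chi_N(\lambda\sigma_x)\,\Phi(\lambda,V^{x,\lambda})\big]d\lambda .\tag{5}$$
By (4) and Proposition 3, the weight $1_{\sigma_x>0}\sigma_x^T\chi_N(\lambda\sigma_x)$ differs from $g_x^T$ by $o(1)$ in $L^1$, uniformly in $x$ and $\lambda\in[\frac12,3]$.

Let $\Phi_x$ be uniformly bounded functions, supported where $\lambda$ lies in an interval $J\subset[\frac12,3]$. Summing over $x$ gives
$$\mathbb E\sum_{x,j}\phi_j(x)^2\Phi_x(\rho_j,V)=pT\int_J\lambda^{T-1}\sum_xg_x^T\,\mathbb E\,\Phi_x(\lambda,V^{x,\lambda})\,d\lambda+o(k|J|),\tag{6}$$
where the integrand is read as zero when $\sigma_x\le0$. In particular, the expected number of $\rho_j$ in $J$ is $k\int_JT\lambda^{T-1}d\lambda+o(k|J|)$. With interlacing, this proves the count in Theorem 1(b).

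Call $x$ a *centre* at $\lambda$ if $\|q^x\|_1\le\varepsilon^{1/2}$ and $g_x\ge\varepsilon^{1/4}$. Call $j$ *good* if some node $x_j$ is a centre at $\rho_j$. Apply (6) to the indicator that $x$ is not a centre. This shows that the expected number of $\rho_j\in J$ that are not good is $o(k|J|)$. So in a window of width $O(1/k)$, w.h.p. every $j$ is good.

For good $j$, with $x=x_j$, we have $\phi_j=\pm(\rho_jV)^{1/2}f^x/Z$. By (4),
$$Z^2=\sigma_x+(q^x,f^x)=(1+o(1))g_x .$$
Consequently
$$\phi_j(x_j)^2=1-o(1),\qquad m_j^N=\frac{(1+\sum_yq^x_y)^2}{Z^2}=\frac{1+o(1)}{g_{x_j}},\qquad\|V^{-1/2}\phi_j\|_1\le C\Theta\varepsilon^{-1/8}.\tag{7}$$
Different good $j$ have different centres, because $\sum_j\phi_j(x)^2=1$.

### 4.4 Poisson statistics of the auxiliary rates

In this subsection $\lambda_*$ is fixed, and all estimates are uniform in it. Put $\xi_j^N=(\rho_j-\lambda_*)/\Delta$. Let $h(\xi,y)\ge0$ be bounded, Lipschitz in $\xi$ and supported in $|\xi|\le D$, with constants independent of $N$. Define
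$$\mu_V(h)=\sum_{j,y}\phi_j(y)^2h(\xi_j^N,y).$$

**Lemma 4.** *Independently of $V$, choose $x$ with probability proportional to $g_x^T$ and $\xi$ uniformly in $[-D,D]$. Put $\lambda=\lambda_*+\Delta\xi$ and $V^*=V^{x,\lambda}$. Then*
$$\mu_{V^*}(h)-\mu_V(h)-h(\xi,x)\to0\quad\text{in probability}.$$
*The function $h$ may depend on $x$.*

*Proof.* Let $n$ be the number of $\xi_j^N$ in $\mathcal W=[-D-1,D+1]$. It is tight, and w.h.p. all these $j$ are good. By (6), their distance from the endpoints of $\mathcal W$ is bounded below in probability. Moreover, w.h.p. $x$ differs from their centres and is itself a centre at $\lambda$. The variables $V_x$, $V_x^*$ and $1/V_x^*$ are tight.

For one of these $j$, put $f_j=V^{-1/2}\phi_j$. The node $x$ is independent of $V$ and takes each value with probability at most $C/N$. By (7), $k|f_j(x)|$ is therefore of order at most $k\Theta\varepsilon^{-1/8}/N\le C\varepsilon^{7/8}$ in probability.

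Let $\tilde H^*$ be the matrix $\tilde H$ built from $V^*$, and let $\phi_j^*=(V^*)^{1/2}f_j$. Then $\phi_j^*=\pm\delta_{x_j}+o(1)$ in $\ell^2$, and
$$(\tilde H^*-\rho_j)\phi_j^*=\rho_j(V_x^*)^{-1/2}(V_x-V_x^*)f_j(x)\,\delta_x=o(\Delta).$$
Hence the spectral measure of $\tilde H^*$ at $x_j$ has mass $1-o(1)$ within $o(\Delta)$ of $\rho_j$. By (7), its spectral measure at $x$ has mass $1-o(1)$ at $\lambda$.

These $n+1$ nodes thus carry mass $n+1-o(1)$ of $\mu_{V^*}$ in $\mathcal W$. The total mass in $\mathcal W$ is at most $n+1$. Indeed, the $1/\rho_j$ are the eigenvalues of $g^{1/2}Vg^{1/2}$, and this matrix has changed by rank one. So all other nodes together contribute $o(1)$, and the lemma follows. ∎

Let $\mathcal L(s)=\mathbb E\exp(-s\mu_V(h))$. Apply (6) with $\Phi_x=h(\xi,x)\exp(-s\mu_V(h))$, and then Lemma 4. For $s\in[0,1]$ this gives
$$-\mathcal L'(s)=\mathcal L(s)\int d\xi\sum_x\frac{g_x^T}{AN}\,h(\xi,x)\exp(-sh(\xi,x))+o(1).$$
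Take $h(\xi,y)=h_0(\xi,g_y)$ with $h_0$ Lipschitz, and integrate over $s$. The limit is the Laplace functional of the Poisson process with intensity $d\xi\otimes g^T\nu(dg)/A$. Together with (7), this proves
$$\sum_j\delta_{(\xi_j^N,\,m_j^N)}\longrightarrow\sum_j\delta_{(\xi_j,\,m_j)}\quad\text{in law}.\tag{8}$$

Suppose now that the degrees are bounded, and fix a distance $D'$. For a compactly supported Lipschitz cutoff $h_1\ge0$, take $h(\xi,y)=h_1(\xi)1_{0<\mathrm{dist}(x,y)\le D'}$. For $x$ as in Lemma 4 we have $\mu_V(h)\to0$ in probability, and hence $\mu_{V^*}(h)\to0$. Apply (6) with $\Phi_x=h_1(\xi)\min(1,\mu_V(h))$. It follows that w.h.p. no two centres in a bounded window lie within distance $D'$.

### 4.5 The secular function

We first find $F$ on the macroscopic scale. Let $b>0$, and evaluate $q^x$ and $\sigma_x$ at $\lambda=-b$. Column $x$ of $(V^{-1}+bg)^{-1}$ is $t_x(\delta_x+q^x)$, where $t_x=(V_x^{-1}+b\sigma_x)^{-1}$. Therefore
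$$F(-b)=\sum_xt_x\Big(1+\sum_yq^x_y\Big).$$
Put $t_x^0=(V_x^{-1}+bg_x)^{-1}$. We use the bounds $1/(2d_x)\le\sigma_x\le g_x$ and the integral
$$\int_0^\infty\frac{Tu^{T-1}}{u+a}\,du=\frac{\pi T}{\sin\pi T}\,a^{T-1}.\tag{9}$$
Integrating over $V_x$ gives
$$\mathbb E\Big|t_x\Big(1+\sum_yq_y^x\Big)-t_x^0\Big|\le Cp\,\mathbb E\big[\sigma_x^{T-1}\|q^x\|_1+\sigma_x^{T-1}-g_x^{T-1}\big].$$
By Proposition 3, the last expectation is at most $Cd_x^{1-T}$, and it is $o(1)$ where $d_x$ is bounded. Since $\sum_xd_x=N$, the total error is $o(k)$.

The $t_x^0$ are independent, and $\sum_x\mathbb E(t_x^0)^{1+T}\le Cp\sum_xg_x^{-1}\le Ck$. Their sum is therefore within $o(k)$ of its mean, in probability. The mean follows from (9) by dominated convergence, and we obtain
$$F(z)/k\longrightarrow F_\infty(z):=\bar m\,\frac{\pi T}{\sin\pi T}\,(-z)^{T-1}\tag{10}$$
in probability for $z<0$. As $F$ is the Stieltjes transform of a positive measure on $(0,\infty)$, Vitali's theorem extends (10) locally uniformly to $\mathbb C\setminus[0,\infty)$.

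We shall use Kolmogorov's inequality. If $\varphi$ is analytic on the upper half-plane with $\mathrm{Im}\,\varphi\ge0$, then for $0<s<1$ and $\eta\ge0$,
$$\int_1^2|\varphi(\lambda+\mathrm i\eta)|^sd\lambda\le C_s|\varphi(\mathrm i+\mathrm i\eta)|^s .\tag{11}$$
It holds because $\mathrm{Re}(-\mathrm i\varphi)^s$ is a nonnegative harmonic function that dominates $\cos(\pi s/2)|\varphi|^s$.

Now let $\lambda_*$ be random, and put
$$\Psi_N(\zeta)=\Delta F(\lambda_*+\Delta\zeta)=\sum_j\frac{m_j^N}{\xi_j^N-\zeta}.$$
For fixed $y'>0$, (10) and (11) show that $F(\lambda_*+\mathrm iy'/k)/k$ is tight. By the Schwarz–Pick lemma, so is $\Psi_N(\mathrm iy)$. We claim that for all $s,y>0$,
$$\mathbb E\exp(\mathrm is\Psi_N(\mathrm iy))\to\exp(\mathrm isw_0).\tag{12}$$

For fixed $s',y'>0$, consider the functions $z\mapsto\mathbb E\exp(\mathrm is'F(z+\mathrm iy'/k)/k)$. They are analytic and bounded by one in the upper half-plane, and they converge pointwise to $\exp(\mathrm is'F_\infty(z))$. Their boundary values therefore converge weak-$*$ in $L^\infty(\mathbb R)$.

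Divide $[1,2]$ into short intervals, and on each one freeze $s'=sk\Delta$ and $y'=yk\Delta$. The error from freezing $s'$ vanishes with the interval length, by tightness. The error from freezing $y'$ does so by the Schwarz–Pick lemma. Since $F_\infty(\lambda+\mathrm i0)=T\lambda^{T-1}w_0$, this proves (12).

Tightness of $\Psi_N(\mathrm i)$ implies tightness of the $\Psi_N$ for locally uniform convergence in the upper half-plane. Take a subsequential limit, jointly with (8). It is a Herglotz function with representing measure $\sum_jm_j\delta_{\xi_j}$. It therefore equals $\Psi(\zeta)+a\zeta+b$ for some random $a\ge0$ and $b\in\mathbb R$.

Insert this limit in (12) and let $y\to\infty$, using (1). We get $\mathbb E[1_{a=0}\exp(\mathrm isb)]=1$ for every $s>0$. Hence $a=b=0$, and $\Psi_N\to\Psi$ in law, jointly with (8).

### 4.6 Eigenvectors and IPR

By Skorokhod's theorem we may assume that the convergence is almost sure. After subtracting the poles in a bounded interval, the remainders are Stieltjes transforms of measures that do not charge it. They therefore converge uniformly near its compact subintervals.

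It follows that the zeros of $\Psi_N$ converge to those of $\Psi$, and so do the derivatives there. Formula (3) gives $(v_i,\phi_j)^2\to w_{ij}$, and (7) allows us to replace $\phi_j$ by $\delta_{x_j}$. This proves part (a).

As $\sum_jw_{ij}=1$, we also get $I_2(v_i)\to\sum_jw_{ij}^2$. The number of $\xi_j^N$ in $[0,1]$ converges in law and in mean, so it is uniformly integrable. By interlacing, so is the number of $\zeta_i^N$ there.

Away from $O(1/k)$-neighbourhoods of the endpoints, a given $\lambda_\alpha\in[1,2]$ is rescaled into $[0,1]$ with probability $(1+o(1))/((2^T-1)k)$. Those neighbourhoods contain $O(1)$ eigenvalues on average. Therefore
$$\bar I_2(r)\to\mathbb E\sum_j\sum_{\zeta_i\in[0,1]}w_{ij}^2 .$$

By Mecke's formula [17], the sum over $j$ may be replaced by an integral over the position $\xi$ of an added point with mark $m$. The zeros of $\Psi(\zeta)+m/(\xi-\zeta)$ satisfy $\xi=\zeta-m/\Psi(\zeta)$. At such a zero the added point has weight $w=\Psi^2/(\Psi^2+m\Psi')$, and $d\xi/d\zeta=1/w$. The limit is thus $\mathbb E\int_0^1w\,d\zeta$, which equals (2) by stationarity. ∎

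## 5 Random regular graphs

This section proves Theorem 2(b) and the count of modes in that case.

### 5.1 The cavity equation

Put $K=c-1$ and $p=r^T$. For a constant $M\ge1$ to be chosen, let
$$n=\lceil M/\sqrt p\,\rceil,\qquad\omega=K^{-n},\qquad\eta=\omega^8,\qquad z=\lambda+\mathrm i\eta,\qquad U=czV,$$
where $\lambda\in[1,2]$. Since $r\ge n^{-2/T}$, we have $\mathrm{Im}\,U\ge\eta^2$ for large $N$. Hence $G=(c-\mathbf A-U)^{-1}$ has norm at most $\eta^{-2}$ on any multigraph.

We work with the configuration model, in which the $cN$ half-edges are paired uniformly. It is simple and connected with probability bounded below [21], so statements that hold w.h.p. carry over to our graph.

For a half-edge $h$ at $u$, let $\Gamma_h$ be $G_{uu}$ with the edge of $h$ removed from $\mathbf A$. Let $\mathcal P$ be the law of $\Gamma_h$. Let $\mathcal R$ map a law to that of
$$\Big(c-U-\sum_{i=1}^K\Gamma_i\Big)^{-1},$$
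where the $\Gamma_i$ are independent samples of the law and $U$ is an independent copy of $U_x$.

From now on $\sigma_x$ is defined with $L$ in place of $\tilde L$. Then $\sigma_x=c/(c-\Sigma_x)$, where $\Sigma_x=\sum_{u,v\sim x}G^{(x)}_{uv}$ and $G^{(x)}$ is the Green function with $x$ deleted. Fix $s$ with $\max(T,\frac34)<s<1$, and write $W$ for the Wasserstein-1 distance.

**Lemma 5.** *Given $M$, the following hold for large $N$ if $C_0$ is large enough.*

*(a) $W(\mathcal R^j\mathcal P,\mathcal P)\le\omega^{20}$ for all $j\le3n$.*

*(b) One can couple $\Sigma_x(z)$ with $\Gamma\sim\mathcal P$ so that $\mathbb E(\mathrm{Im}\,\Gamma-\mathrm{Im}\,\Sigma_x)_+\le\omega^{20}$.*

*(c) We have $\mathbb E\int_1^2|\Gamma_h(\lambda+\mathrm i\eta)-1/K|^sd\lambda\le Cp^s$. On the simple connected graph, $\mathbb E\int_1^2|\sigma_x(\lambda)-\frac K{K-1}|^sd\lambda\le Cp^s$.*

The proof is in appendix B. By (c), for all $\lambda\in[1,2]$ outside a set of measure $o(1)$,
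$$\int|\Gamma-1/K|^s\,d\mathcal P\le p^{3/4}.\tag{13}$$

### 5.2 Resonances

**Proposition 6.** *There is $M=M(c,T)$ such that $\mathcal P(\mathrm{Im}\,\Gamma\ge\omega^{7.5})\to1$, uniformly over the $\lambda$ that satisfy (13).*

*Proof.* We first show that for large $N$
$$\mathcal P(\mathrm{Im}\,\Gamma\ge\omega^7/2)>n^{-2}.\tag{14}$$
Suppose not. Take a $K$-ary tree of depth $3n$, put independent samples of $\mathcal P$ at its leaves, and run the cavity recursion towards the root. Each node $u$ receives a value $\Gamma_u$ whose law is within $\omega^{20}$ of $\mathcal P$. Write $Y_u=\mathrm{Im}\,\Gamma_u$, and call $u$ *loud* if $Y_u\ge\omega^7$. This has probability at most $2n^{-2}$.

Choose a $C\omega^{-3}$-Lipschitz function $\varphi(\Gamma)$, with $0\le\varphi\le\sqrt Y$ for $Y=\mathrm{Im}\,\Gamma$, such that:

- $\varphi=0$ unless $|\Gamma-1/K|\le\frac1{10}$ and $\omega^6\le Y\le\omega^5$;
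- $\varphi=\sqrt Y$ if $|\Gamma-1/K|\le\frac1{20}$ and $2\omega^6\le Y\le\omega^5/2$.

Put $\Phi=\int\varphi\,d\mathcal P$. Then $\mathbb E\varphi(\Gamma_u)=\Phi+O(\omega^{17})$ for every $u$. We shall show that resonances make $\Phi$ grow, which is a contradiction.

*Step 1: propagation along a path.* Fix $u$ at depth $\ell\in[2n,3n]$, and label the path from $u$ to the root by $0,1,\dots,\ell$. Along it,
$$\Gamma_j=\frac1{b_j-\Gamma_{j-1}},$$
where $b_j$ is $c-U_j$ minus the values at the $K-1$ side children of $j$.

Let $\mathcal E_u$ be the event that no side child is loud and that
$$\sum_{\text{side children}}|\Gamma-1/K|+\sum_{j\ge2}|U_j|\le p^{1/8}.$$
It is independent of $(\Gamma_0,U_1)$. By (13) and Markov's inequality, it fails with probability $O(n^{-1}+np^{5/8})=o(1)$. On $\mathcal E_u$ we have $\sum_{j\ge2}|b_j-K-1/K|=o(1)$. Also $y_j:=-\mathrm{Im}\,b_j\in[0,C\omega^7]$ for $j\ge2$.

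Let $D_{i,j}$ be the determinant of the tridiagonal matrix with diagonal $b_i,\dots,b_j$ and off-diagonal entries $-1$, with $D_{i,i-1}=1$. Ratios of successive determinants arise by applying the maps $\alpha\mapsto1/(b_j-\alpha)$, starting from $0$. For $j\ge2$ these maps preserve the disc $|\alpha|\le0.6$ and contract it by a factor at most $0.3$. The unperturbed map fixes $1/K$, so the deviations from $1/K$ have bounded sum. Hence
$$|D_{2,j}|\asymp K^j,\qquad D_{2,\ell-1}/D_{2,\ell}=1/K+o(1).$$
Put $\beta_1=0$ and $\beta_j=D_{3,j}/D_{2,j}$ for $j\ge2$. For the same reason, $|\beta_j|\le0.6$ and $|\mathrm{Im}\,\beta_j|\le C\omega^7$. Moreover
$$|\beta_{j+1}-\beta_j|=|D_{2,j}D_{2,j+1}|^{-1}\le CK^{-2j}.$$
With $a_j=b_1-\Gamma_0-\beta_j$, expanding the determinant along its first row gives
$$\Gamma_1\cdots\Gamma_j=\frac1{a_jD_{2,j}}.\tag{15}$$

Set $\psi_j=\Gamma_j\cdots\Gamma_\ell$. For $j\ge2$, (15) gives
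$$\psi_j=\frac{D_{2,j-1}}{D_{2,\ell}}+\theta_j\psi_1,\qquad\theta_j=(\beta_\ell-\beta_{j-1})D_{2,j-1}=O(K^{-j}).\tag{16}$$
Put $y_1=Y_0-\mathrm{Im}\,b_1$ and $\theta_1=1$. Taking imaginary parts in the recursion gives $Y_\ell=\sum_jy_j|\psi_j|^2$. By (16) and the triangle inequality,
$$\sqrt{Y_\ell}=|\psi_1|\Big(\sum_jy_j|\theta_j|^2\Big)^{1/2}+O(\omega^{7/2}).\tag{17}$$

*Step 2: tuning one trap.* Assume $\mathcal E_u$, and also that
$$|\Gamma_0-1/K|\le\tfrac1{10},\qquad Y_0\le\omega^5 .\tag{18}$$
Write $a_\ell=w-U_1$. Then $w$ does not depend on $U_1$, and $\mathrm{Re}\,w\in[1.2,K+1]$ and $|\mathrm{Im}\,w|\le C\omega^5$.

Given everything except $U_1$, the detuning $a=\mathrm{Re}(U_1-w)$ has density $\gtrsim p$ on $[0,1]$. In this range $\mathrm{Im}\,U_1\asymp\eta$. So $\sum_jy_j|\theta_j|^2\asymp\tilde Y$, where $\tilde Y$ is the same sum with $\mathrm{Im}\,U_1$ replaced by $\eta$. The quantity $\tilde Y$ does not depend on $U_1$, and
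$$Y_0+\eta\le\tilde Y\le Y_0+C\omega^7 .$$

Let $\mathcal T_u$ be the event that
$$t:=\sqrt{\tilde Y}\,K^{-\ell}/a\in[\omega^{2.9},\omega^{2.6}].$$
On it, $\omega^{1.4}\le aK^\ell\le C\omega^{-0.4}$. Hence $\omega^{4.4}\le a=o(1)$ and $|a_\ell|\asymp a$. By (15) and (17), $\sqrt{Y_\ell}\asymp t$. By (16), $\Gamma_\ell=1/K+o(1)+O(K^{-2\ell}/a)=1/K+o(1)$. Thus $\varphi(\Gamma_\ell)\asymp t$.

Since $|t\,da|=\sqrt{\tilde Y}K^{-\ell}|dt|/t$, integrating over $U_1$ gives
$$\mathbb E_{U_1}\big[\varphi(\Gamma_\ell)1_{\mathcal T_u}\big]\ge c_1\,p\,n\,K^{-\ell}\sqrt{Y_0+\eta}.\tag{19}$$
Here $c_1>0$ depends only on $c$ and $T$.

*Step 3: summing over paths.* Let $\mathcal A_u=\mathcal E_u\cap\mathcal T_u\cap\{\varphi(\Gamma_u)>0\}$. On this event (18) holds, $Y_0\ge\omega^6$ and $\tilde Y\le2Y_0$. We have $|a_j|\le C(a+K^{-2j})$, so (15) gives
$$Y_j\ge Y_0|\Gamma_1\cdots\Gamma_j|^2\gtrsim\frac{Y_0K^{-2j}}{(a+K^{-2j})^2}\gtrsim\min(t^2,Y_0)\ge\omega^6 .$$
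The whole path is therefore loud, while no side child is. Also $\mathrm{Re}\,U_1\ge1$, and $|U_j|<1$ for $j\ge2$.

On $\mathcal A_u$ one can thus recover $u$ from the configuration. Start at the root, always move to the unique loud child, and stop one step after the first node with $\mathrm{Re}\,U\ge1$. So the events $\mathcal A_u$ are disjoint, also across different depths.

There are $K^\ell$ nodes at depth $\ell$. Summing (19) over them and over $2n\le\ell\le3n$ gives
$$\Phi+C\omega^{17}\ge\tfrac12c_1pn^2\,(\Phi-C\omega^{17})_+ .$$
Choose $M$ with $c_1M^2\ge4$. Since $pn^2\ge M^2$, this forces $\Phi=O(\omega^{17})$.

On the other hand, (18) holds w.h.p. for a single node at depth $2n$. Then (19) gives $\Phi+C\omega^{17}\gtrsim p\,\omega^2\sqrt\eta=p\,\omega^6$. This is a contradiction, and (14) is proved.

*Step 4: from rare to typical.* Run the recursion on a tree of depth $\lceil3\log_Kn\rceil$. By (14), w.h.p. some leaf has $Y\ge\omega^7/2$. By (13), Lemma 5(a) and a union bound, w.h.p. all the $|U_u|$ and $|\Gamma_u|$ in this tree are at most $n^C$.

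The recursion then gives $|\Gamma_u|\ge n^{-C-1}$ at every interior node. A parent $u$ satisfies $Y_u\ge|\Gamma_u|^2Y_{\text{child}}$. So w.h.p. the root has $Y\ge\exp(-C\ln^2n)\,\omega^7\ge2\omega^{7.5}$. Lemma 5(a) transfers this to $\mathcal P$. ∎

### 5.3 The IPR

The derivation of (5) applies equally to the positive eigenvalues of $H$. Lemma 5(c) shows that the weight in (5) converges to $(K/(K-1))^T$ in $L^1(d\lambda\otimes\mathbb P)$, where $\mathbb P$ now includes the graph. This gives the count in Theorem 2.

In the tuned configuration $V^{x,\lambda}$, the eigenvector at $\lambda$ satisfies
$$v(x)^2=\frac{\sigma_x}{\sigma_x+\lambda\sigma_x'}\le\frac c{\sigma_x\Sigma_x'(\lambda)}\le\frac{c\,\eta}{\sigma_x\,\mathrm{Im}\,\Sigma_x(\lambda+\mathrm i\eta)} .$$
The last step holds because $\Sigma_x$ is a Stieltjes transform. By Proposition 6 and Lemma 5, the right-hand side is $O(\omega^{1/2})$ outside a set of vanishing $d\lambda\otimes\mathbb P$ measure.

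Use (5) with $\Phi=v(x)^2\le1$ and sum over $x$. This gives $\mathbb E\sum_{1\le\lambda_\alpha\le2}I_2(v_\alpha)=o(Np)$. Markov's inequality over the graph completes the proof of Theorem 2. ∎

## 6 Conclusions and future perspectives

Under our assumptions the slow modes are made of single-trap states with Poisson rates, coupled through the zero mode of the Laplacian. In the glass phase this coupling is comparable to the level spacing. It produces the Šeba process and an IPR strictly between zero and one. On random regular graphs, resonances through the network take over at rank of order $N/\ln^2N$. For $T<1$ there is consequently no band $(0,r_c)$, with $r_c$ independent of $N$, on which the mean IPR stays uniformly bounded below.

Several questions remain. We have not treated the window in which $r^T\ln^2N$ converges to a constant in $(0,C_0)$, nor the level statistics beyond it. Temperatures $T\ge1$ are not covered. Neither are networks with unbounded Green function, such as the giant component of a sparse Erdős–Rényi graph. Finally, the average over $\lambda_*$ is used only to identify the constant $\pi\cot\pi T$ in $\Psi$, and it would be natural to remove it.

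## A The cavity estimate

The density of $1/V_x$ is unbounded near zero, so the very deepest traps cannot be handled by fractional moments directly. We include them in the unperturbed operator, using a deterministic bound.

**Lemma 7.** *Let $U$ vanish outside a set $S$, and let $U_y\ge72d_y$ on $S$. Then $R=(\tilde L-U)^{-1}$ exists, and for every node $w$,*
$$\Theta^{-1}\sum_{y\notin S}d_y|R_{wy}|+\sum_{y\in S}U_y|R_{wy}|\le24 .$$

*Proof.* Suppose that $(\tilde L-U)f=h$, with $|h|\le d/\Theta$ off $S$ and $|h|\le U$ on $S$. It suffices to prove $\|f\|_\infty\le24$. Indeed, the case $h=0$ then gives invertibility by scaling, and choosing the signs of $h$ gives the bound.

Write $\langle f\rangle=N^{-1}\sum_xd_xf_x$. Then $\tilde Lf=d\,(Qf+\langle f\rangle/\Theta)$, and so $|\tilde Lf|\le3d\|f\|_\infty$. On $S$ this gives $|f|\le a:=1+\|f\|_\infty/24$.

If $\langle f\rangle>1$, then $Qf<0$ off $S$. The maximum of $f$ is then attained on $S$, so $\langle f\rangle\le a$. By symmetry, $|\langle f\rangle|\le a$ in all cases. Hence $|Qf|\le2a/\Theta$ off $S$.

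The functions $f_\pm=(\pm f-a)_+$ vanish on $S$ and satisfy $Qf_\pm\le2a/\Theta$ everywhere. Integrating along the semigroup gives
$$f_\pm\le P_\Theta f_\pm+2a\le\langle f_\pm\rangle+\tfrac14\max f_\pm+2a .$$
Their supports are disjoint, so one of them, say that of $f_+$, has stationary measure at most $1/2$. Then $\max f_+\le8a$ and $\langle f_+\rangle\le4a$. It follows that $\langle f_-\rangle\le\langle f_+\rangle+2a\le6a$, and $\max f_-\le11a$. Thus $\|f\|_\infty\le12a=12+\|f\|_\infty/2$. ∎

*Proof of Proposition 3.* Let $\lambda\in[\frac12,3]$, and write $U=\lambda V^x$ and $q=q^x$. Put $S=\{y:U_y\ge72d_y\}$. Each node belongs to $S$ with probability at most $Cp$.

Condition on $S$ and on the values of $U$ there. Set $R=(\tilde L-U1_S)^{-1}$, and let $\Lambda$ be the complement of $S\cup\{x\}$. Then
$$f^x=R(\delta_x+q1_\Lambda).\tag{20}$$
On $\Lambda$ this reads $Bq=R\delta_x$, where $B$ is the restriction of $U^{-1}-R$ to $\Lambda$.

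Iterating the Schur complement formula gives the self-avoiding walk expansion
$$q_y=\sum_{x=y_0,\,y_1,\dots,y_l=y}\ \prod_{i=1}^l\frac{R_{y_{i-1}y_i}}{U_{y_i}^{-1}-\Sigma_i}.\tag{21}$$
The sum is over $l\ge1$ and distinct $y_1,\dots,y_l\in\Lambda$. The $i$th denominator is the reciprocal of the $(y_i,y_i)$ entry of the inverse of $B$ restricted to $\Lambda\setminus\{y_1,\dots,y_{i-1}\}$. In particular, $\Sigma_i$ does not depend on $U_{y_1},\dots,U_{y_i}$.

Take $s=1-1/\ln N$. The conditional density of $1/U_y$ is at most $Cpu^{T-1}1_{u>1/(72d_y)}$. Splitting the integral at $|u-\Sigma|=1$ gives
$$\sup_\Sigma\mathbb E|U_y^{-1}-\Sigma|^{-s}\le Cp\Big(\frac{d_y^{1-T}}{1-s}+\frac1T+\frac1{s-T}\Big)\le Cp\,d_y\ln N .$$
Also $|R_{wy}|^s\le C(|R_{wy}|+N^{-3})$, so Lemma 7 gives $\sum_yd_y|R_{wy}|^s\le C\Theta$.

Raise (21) to the power $s$ term by term, and integrate over $U_{y_1},U_{y_2},\dots$ in that order. We obtain
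$$\mathbb E\|q1_\Lambda\|_1^s\le\sum_{l\ge1}(C\varepsilon)^l\le C\varepsilon .$$
By Jensen's inequality, $\mathbb E\|q1_\Lambda\|_1^t\le C\varepsilon^t$.

It remains to bound $q$ on $S$. By (20) and Lemma 7,
$$\|q1_S\|_1\le\sum_{y\in S}U_y|R_{xy}|+24\|q1_\Lambda\|_1 .$$
Let $R^{(y)}$ be the matrix $R$ for the set $S\setminus\{y\}$. For $y\in S$, the resolvent identity and the equation for $R$ give
$$R_{xy}=R^{(y)}_{xy}(1+U_yR_{yy})=R^{(y)}_{xy}\,(\tilde LR\delta_y)_y .$$
Lemma 7 gives $\|R\delta_y\|_\infty\le24/U_y$, and hence $U_y|R_{xy}|\le72d_y|R^{(y)}_{xy}|$.

Now remove the conditioning. The matrix $R^{(y)}$ is independent of $U_y$, and it equals $R$ when $y\notin S$. Therefore
$$\mathbb E\sum_{y\in S}U_y|R_{xy}|\le Cp\,\mathbb E\sum_{y\notin S}d_y|R_{xy}|\le Cp\,\Theta .$$
This proves the first assertion.

For $\lambda<0$, use (21) with $S=\emptyset$, $R=g$ and $s=1$. Here $\Sigma_i$ is the $(y_i,y_i)$ entry of the inverse of $\tilde L$ plus a nonnegative potential vanishing at $y_i$. Hence $\Sigma_i\ge1/(2d_{y_i})$. The reciprocal of the $i$th denominator is then at most $(|U_{y_i}|^{-1}+1/(2d_{y_i}))^{-1}$ in modulus. By (9) this has mean at most $Cp\,d_{y_i}$. Summing as before gives $\mathbb E\|q\|_1\le Cp\,\Theta$. ∎

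## B The cavity equation on a finite graph

We prove Lemma 5. Below, powers $\eta^{-C}$ have absolute exponents.

**Concentration.** Let $G^h$ be the Green function with the edge $uu'$ of $h$ removed. The resolvent identity gives
$$|G^h_{uw}|\le C\eta^{-2}(|G_{uw}|+|G_{u'w}|),$$
and we have $\sum_u|G_{uw}|^2\le\eta^{-4}$. By the resolvent identity and Cauchy–Schwarz, adding or removing one edge changes the vector $(\Gamma_h)_h$ by at most $C\eta^{-8}$ in $\ell^1$. The same holds for changing one $\tau_w$: remove the edges at $w$, change $\tau_w$, and restore them.

Let $\hat{\mathcal P}$ be the empirical law of the $\Gamma_h$. Expose the pairs one at a time and then the depths, coupling different exposures by a switching. Azuma's inequality gives
$$\mathbb E\Big|\int\varphi\,d\hat{\mathcal P}-\int\varphi\,d\mathcal P\Big|\le C\eta^{-8}N^{-1/2}$$
for each 1-Lipschitz $\varphi$. Both laws live in the disc of radius $\eta^{-2}$. A partition of unity of mesh $N^{-1/8}$ on this disc then gives
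$$\mathbb E\,W(\hat{\mathcal P},\mathcal P)\le C\eta^{-14}N^{-1/8}.\tag{22}$$

**Parts (a) and (b).** Start from the configuration model on $N-2$ nodes. Choose $K$ independent uniform half-edges $h_i$, on edges $u_iu_i'$, and cut these edges. Join the $u_i$ to a new node $x$ and the $u_i'$ to a new node $x'$, and join $x$ to $x'$.

Up to total variation $O(1/N)$, the result is the configuration model on $N$ nodes with a marked half-edge, leading from $x$ to $x'$. To the same accuracy, the $2K$ free half-edges of the cut graph are exchangeable.

Let $\hat G$ be the Green function of the cut graph. For $j\ne i$, each endpoint $w$ of the $j$th edge is uniform and independent of $G^{h_i}$. So $\mathbb E|G^{h_i}_{u_iw}|^2\le C\eta^{-4}/N$. The resolvent identity then gives
$$\mathbb E|\hat G_{u_iu_i}-\Gamma_{h_i}|+\mathbb E|\hat G_{u_iu_j}|\le C\eta^{-4}N^{-1/2}.$$
By exchangeability, the entry of $\hat G$ between any two different free half-edges is equally small.

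Restore $x'$ and $x$ by the Schur complement formula. Up to errors $\eta^{-C}N^{-1/2}$ in $L^1$, the value at the marked half-edge and the self-energy at $x$ are
$$\Big(c-U_x-\sum_i\Gamma_{h_i}\Big)^{-1}\qquad\text{and}\qquad\Sigma_x=\sum_i\Gamma_{h_i}+G^{(x)}_{x'x'} .$$
Given the smaller graph and its depths, the $\Gamma_{h_i}$ are independent samples of its empirical law. The two graphs differ by a bounded number of edges and nodes, so that law is within $C\eta^{-8}/N$ of $\hat{\mathcal P}$. With (22) we obtain
$$W(\mathcal R\mathcal P,\mathcal P)\le\eta^{-C}N^{-1/8}.$$
Since all the terms of $\Sigma_x$ have nonnegative imaginary part, we also obtain the coupling in (b), with the same error.

On a tree of depth $j$, the derivative of the root value with respect to one leaf value is the square of a Green function entry. It is therefore at most $\eta^{-4}$ in modulus. Hence
$$W(\mathcal R^{j+1}\mathcal P,\mathcal R^j\mathcal P)\le K^j\eta^{-4}\,W(\mathcal R\mathcal P,\mathcal P).$$
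For $j\le3n$, all the errors add up to at most $\omega^{-C}N^{-1/8}$. Since $n\le1+M\ln N/\sqrt{C_0}$, this is at most $\omega^{20}$ when $C_0$ is large.

**Part (c).** Let $X(z)$ be either $\Gamma_h(z)-1/K$ or $\sigma_x(z)-K/(K-1)$. We first show that $\mathbb E|X(-b)|\le Cp$ for $b=1,2$.

Both Green functions are sums over closed walks. Each step has weight $1/c$, and each visit to $y$ carries a factor $(1+bV_y)^{-1}$, except for visits to $x$ in the case of $\sigma_x$. The constants subtracted are the corresponding sums on the tree with $V=0$.

Put $l=\lfloor\frac1{10}\log_KN\rfloor$ and $\vartheta=2\sqrt K/c<1$. With probability $1-O(N^{-1/2})$, the ball of radius $l$ is a tree. The $j$-step return probability is then at most $\vartheta^j$ for $j\le l$. It is at most $\vartheta^{l-1}$ for $j>l$, because the transition matrix is a symmetric contraction.

At least every second visit carries a factor at most $(1+r)^{-1}$. So the long walks contribute at most $C\vartheta^l/r$, and $|X(-b)|\le C/r$ always. The short walks differ from their values at $V=0$ by at most
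$$\sum_j(j+1)\vartheta^j\,\mathbb E\min(bV_y,1)\le Cp$$
in mean. As $1/r$ and $1/p$ are bounded by powers of $\ln N$, we obtain $\mathbb E|X(-b)|\le Cp$.

Finally, $X$ is a real constant plus the Stieltjes transform of a positive measure on $[0,\infty)$. For $0\le\eta\le1$ this implies
$$|X(\mathrm i+\mathrm i\eta)-X(-1)|\le C\,\big(X(-1)-X(-2)\big).$$
Thus $\mathbb E|X(\mathrm i+\mathrm i\eta)|\le Cp$, and (11) proves (c). ∎
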